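# A Short Proof of Sample Size Estimates for Probability Maximization over a Finite Set of Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximization of a probability function by the sample average approximation is studied. For a finite set of strategies, Ivanov and Zhenevskaya found two sample sizes which guarantee, with a prescribed probability, that every solution of the sample problem is ε-optimal. Both estimates are derived here, with the same constants, from Markov's inequality for a product of affine factors. No auxiliary optimization problem has to be solved, and the upper restriction on the optimal value in the second estimate is not needed. An example shows that their extension to Lipschitz probability functions on a bounded set fails as stated; it is proved when the sample problem is solved on a grid. Their bound for quantile minimization over a finite set is recovered, under their assumptions, by a standard argument.

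**Keywords:** Stochastic programming · Sample average approximation · Probability function · Markov's inequality

## 1 Introduction

When reliability is the main concern, a strategy is often judged by the probability that its losses stay below a given level, or by a quantile of the losses [1]. The sample average approximation replaces this probability by a frequency. One then has to decide how large the sample should be.

For an expectation objective and a finite set of strategies, sufficient sample sizes were derived in [2] from the union bound and large deviation inequalities. Ivanov and Zhenevskaya [3, Theorem 1] obtained two sharper estimates for the probability objective. Their proof compares the frequencies of two dependent events. It expresses a moment-generating function through the joint distribution of the events and minimizes it. The minimum is then maximized over the admissible joint distributions, using concavity, the identification of an active constraint, and a division into cases.

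The first of the two estimates can also be deduced from Hoeffding's theorem [4, Theorem 1], whose proof bounds the exponential by a chord and optimizes a parameter. That route uses only the mean and range of a difference of two indicators, and it does not give the second estimate.

This paper proves both estimates by two substitutions into one elementary inequality. We apply Markov's inequality to a product of factors that are affine in the two indicators. The mean of such a factor depends only on the probabilities of the two events. Their joint distribution therefore never appears, and neither does the extremal problem over it.

Products of affine factors are a known device. They describe a gambler's capital in Kelly's work [5] and are used to obtain concentration bounds by Waudby-Smith and Ramdas [6]. The union bound is the same as in [2, 3]. What we add is the observation that separate coefficients for the two indicators give all of [3, Theorem 1] at once.

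The whole proof consists of Lemma 1 and the proof of Theorem 1 in Sect. 4.1. Sections 4.2 and 5 deal with the other two theorems of [3] and are not needed for it.

## 2 Statement

We keep the setting of [3]. A random vector $X$ has distribution $\mathbf P$ on $(\mathcal X,\mathcal F)$, where $\mathcal X\subset\mathbb R^m$ is closed. The strategies form a nonempty compact set $U\subset\mathbb R^n$. The loss $\Phi\colon U\times\mathcal X\to\mathbb R$ is jointly measurable and lower semicontinuous in $u$. For $\varphi\in\mathbb R$ and $\alpha\in(0,1)$, put

$$P_\varphi(u)\triangleq\mathbf P\{\Phi(u,X)\le\varphi\},\qquad \varphi_\alpha(u)\triangleq\min\{\varphi: P_\varphi(u)\ge\alpha\}.$$

The two problems have optimal values

$$\alpha^*\triangleq\sup_{u\in U}P_\varphi(u),\qquad \varphi^*\triangleq\inf_{u\in U}\varphi_\alpha(u),$$

and their $\varepsilon$-optimal strategies form the sets

$$U_\varphi^\varepsilon\triangleq\{u\in U:P_\varphi(u)\ge\alpha^*-\varepsilon\},\qquad V_\alpha^\varepsilon\triangleq\{u\in U:\varphi_\alpha(u)\le\varphi^*+\varepsilon\}.$$

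## 3 Sample Approximation

Take independent copies $X_1,\dots,X_N$ of $X$. Probabilities of events concerning this sample are also written $\mathbf P$. For $A\in\mathcal F$, let $\chi_A$ equal $1$ on $A$ and $0$ elsewhere, and let

$$\nu_N(A)\triangleq\frac1N\sum_{k=1}^N\chi_A(X_k).$$

The sample versions of the two objectives are

$$P_\varphi^{(N)}(u)\triangleq\nu_N(\{x:\Phi(u,x)\le\varphi\}),\qquad \varphi_\alpha^{(N)}(u)\triangleq\min\{\varphi:P^{(N)}_\varphi(u)\ge\alpha\},$$

with solution sets

$$\hat U_\varphi^{(N)}\triangleq\operatorname*{Arg\,max}_{u\in U}P_\varphi^{(N)}(u),\qquad \hat V_\alpha^{(N)}\triangleq\operatorname*{Arg\,min}_{u\in U}\varphi_\alpha^{(N)}(u).$$

## 4 Estimation of the Sample Size for Probability Maximization

### 4.1 Case of a Finite Set of Strategies

A strategy can solve the sample problem only if it succeeds on the sample at least as often as an optimal strategy does. The following lemma bounds the probability of this.

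**Lemma 1.** *Let $A,B\in\mathcal F$. Suppose that $0\le t\le s$ and $c\triangleq(1+s)(1-t)\in(0,1]$. Then*

$$\mathbf P\{\nu_N(A)\ge\nu_N(B)\}\le\left(\frac{1+s\mathbf P(A)-t\mathbf P(B)}{\sqrt c}\right)^{N}.\tag{1}$$

*Proof.* Since $t<1$, the product

$$W\triangleq\prod_{k=1}^N\bigl(1+s\chi_A(X_k)-t\chi_B(X_k)\bigr)$$

is positive. By independence, $\mathbf EW=(1+s\mathbf P(A)-t\mathbf P(B))^N$.

Suppose that $i$ observations fall in $A\setminus B$ and $j$ fall in $B\setminus A$. Every other observation contributes a factor $1$ or $1+s-t\ge1$. If $\nu_N(A)\ge\nu_N(B)$, then $i\ge j$, so $j\le N/2$ and

$$W\ge(1+s)^i(1-t)^j\ge c^{\,j}\ge c^{N/2}.$$

Markov's inequality gives (1). ∎

For $0<\varepsilon<1$ and $\varepsilon\le a\le1$, put

$$\rho(a)\triangleq2\sqrt{(a-\varepsilon)a}+1+\varepsilon-2a=1-\bigl(\sqrt a-\sqrt{a-\varepsilon}\bigr)^2\in(0,1).$$

**Theorem 1** (cf. [3, Theorem 1]). *Let $U$ be finite and $\varepsilon,\beta\in(0,1)$. If $\alpha^*\le\varepsilon$, then*

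$$\mathbf P\{\hat U_\varphi^{(N)}\subset U_\varphi^\varepsilon\}\ge\beta\tag{2}$$

*for every $N$. If $\alpha^*>\varepsilon$, then each of the conditions*

$$N\ge2\,\frac{\ln|U|-\ln(1-\beta)}{|\ln(1-\varepsilon^2)|},\tag{3}$$

$$N\ge\frac{\ln|U|-\ln(1-\beta)}{|\ln\rho(\alpha^*)|}\tag{4}$$

*is sufficient for (2).*

*Proof.* If $\alpha^*\le\varepsilon$, then $U_\varphi^\varepsilon=U$. Otherwise fix an optimal strategy $u^*$. For $u\in U\setminus U_\varphi^\varepsilon$, the sets

$$A=\{x:\Phi(u,x)\le\varphi\},\qquad B=\{x:\Phi(u^*,x)\le\varphi\}$$

satisfy $\mathbf P(A)\le\alpha^*-\varepsilon$ and $\mathbf P(B)=\alpha^*$. Moreover, $u\in\hat U_\varphi^{(N)}$ implies $\nu_N(A)\ge\nu_N(B)$. We make two substitutions in Lemma 1.

For $s=t=\varepsilon$ we have $c=1-\varepsilon^2$, and the fraction in (1) is at most

$$\frac{1-\varepsilon^2}{\sqrt{1-\varepsilon^2}}=\sqrt{1-\varepsilon^2}.$$

For $s=\lambda-1$ and $t=1-1/\lambda$, where $\lambda=\sqrt{\alpha^*/(\alpha^*-\varepsilon)}>1$, we have $t=s/\lambda\le s$ and $c=1$. The fraction is at most

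$$1+(\lambda-1)(\alpha^*-\varepsilon)-(1-1/\lambda)\alpha^*=\rho(\alpha^*).$$

Summing over $u$ gives $\mathbf P\{\hat U_\varphi^{(N)}\not\subset U_\varphi^\varepsilon\}\le|U|r^N$ both for $r=\sqrt{1-\varepsilon^2}$ and for $r=\rho(\alpha^*)$. Conditions (3) and (4) say that $|U|r^N\le1-\beta$ for these two values of $r$. ∎

*Remark 1.* In [3], condition (4) is derived under the restriction $\alpha^*\le(1+\varepsilon)/2$. Since $\sqrt a-\sqrt{a-\varepsilon}=\varepsilon/(\sqrt a+\sqrt{a-\varepsilon})$, the function $\rho$ is strictly increasing. Also, $\rho((1+\varepsilon)/2)=\sqrt{1-\varepsilon^2}$. Thus the restriction only marks the range in which (4) is at least as good as (3). Monotonicity also allows $\alpha^*$ in (4) to be replaced by any upper bound $\bar\alpha\le1$.

*Remark 2.* To see the relation to the earlier proofs, put $e^h=\sqrt{(1+s)/(1-t)}$. Then

$$e^{h(\chi_A-\chi_B)}\le\frac{1+s\chi_A-t\chi_B}{\sqrt c},$$

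with equality on $A\setminus B$ and $B\setminus A$. Taking expectations shows that the two substitutions also give the bounds on the moment-generating function in [3, Lemma 1]. For $s=t$, the right-hand side is Hoeffding's chord [4]. The freedom to take $s\ne t$ is what produces (4).

*Remark 3.* Let $\varepsilon<\alpha^*<1$. The event $\nu_N(A)\ge\nu_N(B)$ is the same as $\nu_N(\bar B)\ge\nu_N(\bar A)$ for the complements, and $\mathbf P(\bar B)=1-\alpha^*$, $\mathbf P(\bar A)\ge1-\alpha^*+\varepsilon$. Apply the second substitution to $(\bar B,\bar A)$, with $1-\alpha^*+\varepsilon$ in place of $\alpha^*$. It shows that $\rho(\alpha^*)$ in (4) may be replaced by $\rho(1-\alpha^*+\varepsilon)$. This improves (3) when $\alpha^*>(1+\varepsilon)/2$. For $\alpha^*=0.99$ and $\varepsilon=0.01$, the sample size is about 34 times smaller.

### 4.2 Case of a Bounded Set of Strategies

Now let $U$ have diameter $D>0$ in the maximum norm, and let $P_\varphi$ be Lipschitz on $U$ with constant $L>0$ in that norm. For $\varepsilon,\beta,\gamma\in(0,1)$, put

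$$K_\gamma\triangleq\left\lceil\frac{DL}{(1-\gamma)\varepsilon}\right\rceil,\qquad N_\gamma\triangleq2\,\frac{n\ln K_\gamma-\ln(1-\beta)}{|\ln(1-\gamma^2\varepsilon^2)|}.$$

Theorem 2 of [3] asserts that $N\ge\inf_\gamma N_\gamma$ implies (2). This is false: no sample size depending only on $n,D,L,\varepsilon,\beta$ is sufficient in general.

*Example 1.* Fix any $N$. Let $X$ be uniform on $\mathcal X=\{1,\dots,4N\}$, and let $\varphi=0$, $\varepsilon=1/4$. Assign distinct points $u_S\in[0,1/4]$, one of them equal to $0$, to the $N$-element subsets $S\subset\mathcal X$. Let $U$ consist of these points and the interval $[3/4,1]$. Define

$$\Phi(u_S,x)=1-\chi_S(x),\qquad \Phi(u,x)=x-3N\quad\text{for }u\in[3/4,1].$$

The set $U$ is compact and $\Phi$ is continuous in $u$. The probability function equals $1/4$ at each $u_S$ and $3/4$ on $[3/4,1]$. Hence we may take $n=D=L=1$ for every $N$, and no $u_S$ is $\varepsilon$-optimal.

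Every sample of size $N$ lies in some $S$. For that $S$ we have $P_0^{(N)}(u_S)=1$, so $u_S\in\hat U_0^{(N)}$. The probability in (2) is therefore zero.

The argument in [3] applies the theorem for a finite grid to maximizers taken over all of $U$. It becomes valid if the sample problem is solved on the grid.

**Theorem 2.** *Under the assumptions of this subsection, for each $\gamma\in(0,1)$ there is a finite set $\tilde U\subset U$, depending only on $U,L,\varepsilon,\gamma$, such that $N\ge N_\gamma$ implies*

$$\mathbf P\Bigl\{\operatorname*{Arg\,max}_{u\in\tilde U}P_\varphi^{(N)}(u)\subset U_\varphi^\varepsilon\Bigr\}\ge\beta.$$

*Proof.* Cover $U$ by $K_\gamma^n$ cubes of side $D/K_\gamma$. Form $\tilde U$ by choosing one point of $U$ in each cube that meets $U$. Then

$$\max_{u\in\tilde U}P_\varphi(u)\ge\alpha^*-LD/K_\gamma\ge\alpha^*-(1-\gamma)\varepsilon.$$

Thus a strategy that is $\gamma\varepsilon$-optimal in $\tilde U$ is $\varepsilon$-optimal in $U$. Apply Theorem 1 to $\tilde U$ with accuracy $\gamma\varepsilon$. ∎

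*Remark 4.* The function $\gamma\mapsto N_\gamma$ is lower semicontinuous and tends to infinity at both ends of $(0,1)$. Its infimum is therefore attained, so the sample size stated in [3] suffices for a suitable grid.

## 5 Estimation of the Sample Size for Quantile Minimization

For quantiles, the usual reduction to frequencies [7, Sect. 2.3.2] is enough, and we claim no novelty for it. We use Hoeffding's inequality [4]: for $A\in\mathcal F$ and $\delta>0$, each of the events $\nu_N(A)-\mathbf P(A)\ge\delta$ and $\mathbf P(A)-\nu_N(A)\ge\delta$ has probability at most $e^{-2N\delta^2}$.

**Theorem 3.** *Let $U$ be finite, $\varepsilon>0$, and $\psi=\varphi^*+\varepsilon$. Suppose that a minimizer $u^*$ of $\varphi_\alpha$ satisfies $P_\psi(u^*)>\alpha$. Then*

$$\delta\triangleq\min\bigl\{|P_\psi(u)-\alpha|:\ u\in\{u^*\}\cup(U\setminus V_\alpha^\varepsilon)\bigr\}$$

*is positive, and for every $N$*

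$$\mathbf P\{\hat V_\alpha^{(N)}\not\subset V_\alpha^\varepsilon\}\le|U|e^{-2N\delta^2}.\tag{5}$$

*Proof.* If $u\notin V_\alpha^\varepsilon$, then $\varphi_\alpha(u)>\psi$, so $P_\psi(u)<\alpha$. Hence $\delta>0$. By Hoeffding's inequality, outside an event of probability at most $|U|e^{-2N\delta^2}$,

$$P_\psi^{(N)}(u^*)>\alpha>P_\psi^{(N)}(u)\quad\text{for all }u\in U\setminus V_\alpha^\varepsilon.$$

Then $\varphi_\alpha^{(N)}(u^*)\le\psi<\varphi_\alpha^{(N)}(u)$, so no such $u$ belongs to $\hat V_\alpha^{(N)}$. ∎

*Remark 5.* Theorem 3 of [3] assumes that each $\Phi(u,X)$ has a density that is continuous near $\varphi_\alpha(u)$ and exceeds some $C>0$ at that point. This implies $P_\psi(u^*)>\alpha$. Its conclusion is that, for fixed $\varepsilon'\in(0,\varepsilon)$ and all sufficiently large $N$, the probability in (5) is at most

$$|U|\,\frac{4\alpha(1-\alpha)}{4\alpha(1-\alpha)+(\varepsilon-\varepsilon')^2CN}.$$

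This follows from (5), since $Ne^{-2N\delta^2}\to0$.

## 6 Conclusion

For a finite set of strategies, both sample size estimates of Ivanov and Zhenevskaya for probability maximization follow from Markov's inequality for one product and the union bound. For a bounded set and a Lipschitz probability function, their estimate holds on a grid. Example 1 shows that a guarantee of this kind for the unrestricted sample problem requires further assumptions.

## References

1. Kibzun, A.I., Kan, Y.S.: Stochastic Programming Problems with Probability and Quantile Functions. Wiley, Chichester (1996)
2. Kleywegt, A.J., Shapiro, A., Homem-de-Mello, T.: The sample average approximation method for stochastic discrete optimization. SIAM J. Optim. **12**(2), 479–502 (2001)
3. Ivanov, S.V., Zhenevskaya, I.D.: Estimation of the necessary sample size for approximation of stochastic optimization problems with probabilistic criteria. In: Mathematical Optimization Theory and Operations Research (MOTOR 2019). LNCS. Springer, Cham (2019)
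4. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**(301), 13–30 (1963)
5. Kelly, J.L.: A new interpretation of information rate. Bell Syst. Tech. J. **35**(4), 917–926 (1956)
6. Waudby-Smith, I., Ramdas, A.: Estimating means of bounded random variables by betting. J. R. Stat. Soc. Ser. B **86**(1), 1–27 (2024). arXiv:2010.09686
7. Serfling, R.J.: Approximation Theorems of Mathematical Statistics. Wiley, New York (1980)
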